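\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\alph*)}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bc{\mathbf{c}}
\def\tpi{\tilde{\pi}}
\def\eps{\varepsilon}
\def\rmd{\mathrm{d}}
\def\rme{\mathrm{e}}
\def\dc{d_{\mathrm{cx}}}
\DeclareMathOperator{\av}{av}

\title{\textbf{What does the grid sampler for latent position network models sample?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The \texttt{NoisyLPM} algorithm of Rastelli, Maire and Friel fits a latent position model by updating each node as if all the others sat at the centres of their boxes, in a grid of side $b$. It is understood to target a noisy posterior built from the same grid. We show that its full conditionals are those of no distribution, and that the Gibbs sampler they define is much more accurate than its intended target. We consider dense networks of $N$ nodes drawn from the logistic distance model, with known global parameters. From a warm start, the sampler reproduces the exact posterior of the aligned positions up to an explicit deformation of order $b^2$. Consequently, the marginals of almost all nodes are asymptotically correct when $b=o(N^{-1/4})$ and, for generic parameters, only then. By contrast, the noisy posterior has incorrect marginals as soon as $b\gg N^{-1/2}$, which is the regime where the grid saves computation. We also prove that its total variation distance from the exact posterior is $O(Nb)$, and that the scale $b=1/N$ is sharp.
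\end{abstract}

\section{Introduction}
Latent position models (LPMs) represent the nodes of a network as points in the plane, with nearby points more likely to be joined (Hoff et al., 2002). A sweep of the usual Markov chain Monte Carlo (MCMC) sampler visits all pairs of nodes, which is prohibitive for large networks. Rastelli et al.\ (2018) reduce this cost by covering the latent space with boxes of side $b$. When a node is updated, the others are moved to the centres of their boxes, so that only edge counts between the node and each box are needed.

The method works far better than its theory predicts. The available error bound is proportional to $N^2b$, and so calls for more than $N^4$ boxes, whereas the grid is only useful with fewer than $N$ boxes. Yet grids of $8\times8$ to $16\times16$ boxes give accurate positions for hundreds of nodes.

In this paper we ask what the method samples. The answer has been taken for granted: the grid defines a noisy likelihood, and the chain is said to leave the corresponding noisy posterior invariant. This is not the case. The noisy likelihood rounds each end of a pair in turn, whereas the noisy full conditional never rounds the node being updated. This small difference separates the two objects by a power of $N$.

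Our main result describes the output of the Gibbs sampler based on the noisy full conditionals. Each node sees the others with errors of order $b$, but the resulting bias is only $b^2B$, where the vector field $B$ solves an explicit integral equation. Since posterior standard deviations are of order $N^{-1/2}$, slightly more than $\sqrt N$ boxes suffice for correct marginals, and generically this many are needed. Each box is then almost $N^{1/4}$ standard deviations wide, so the sampler locates nodes well inside their boxes, with the right uncertainty.

Our second result shows that the noisy posterior has no such property. Its marginals are wrong when there are $o(N)$ boxes, and the critical number of boxes for its joint law is $N^2$.

Section \ref{sec:lit} discusses earlier work. Sections \ref{sec:lpm} and \ref{sec:ass} give the model and our assumptions. Section \ref{sec:grid} separates the two noisy objects, and Section \ref{sec:main} states the results. The longer proofs are in the Appendix.

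\section{Review of related literature}\label{sec:lit}
Rastelli et al.\ (2018) bound the total variation distance between the exact and noisy chains by $N^2b$ times a mixing factor, using the perturbation theory of Mitrophanov (2005) and Alquier et al.\ (2016). That bound holds for every graph and does not use the invariance claim, so it is unaffected by our findings. They suggest that a Bernstein--von Mises analysis might justify coarser grids.

The closest subsequent work is Li and Smith (2026), who replace the grid by Taylor expansions of order $k$ over a partition of the nodes. Their error bound is of order $N^2b^{k+1}$, which is effective for a suitable $k$, at a cost per sweep that includes a term proportional to the number of edges. They point out that no nontrivial guarantee is known for the grid algorithm at any resolution that yields a speed-up, and suspect that a weaker norm would explain its performance. Corollary \ref{cor:threshold} gives such a guarantee for the Gibbs version, with a matching lower bound.

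Incompatible conditionals go back at least to Arnold and Press (1989), and samplers based on them to Heckerman et al.\ (2000). Lin et al.\ (2026) bound the joint error of such samplers by a sum of squared local errors, for finite spin systems satisfying an entropy factorisation. We study marginals in a model where all pairs interact, and identify the leading error.

Our proofs borrow several ideas. That grouping a smooth density causes an error of order $b^2$ is due to Sheppard (1898). That added noise makes rounding linear on average is the principle of dithering (Gray and Stockham, 1993). The link between Gibbs sampling and Gauss--Seidel iteration is classical (Goodman and Sokal, 1989; Roberts and Sahu, 1997). Consistency and limit laws for maximum likelihood positions, without a grid, are studied in related models by Spencer and Shalizi (2017) and Tian et al.\ (2026). The difficulty specific to our problem is that the points being rounded are produced by the algorithm, and so depend on the data and on the grid.

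\section{Latent position models}\label{sec:lpm}
\subsection{Definition}
Fix $\beta\in\R$ and $\gamma>0$. For $v\in\R^2$, let
\[
\eta(v)=\beta-\gamma|v|,\qquad p(v)=\frac{1}{1+\rme^{-\eta(v)}}.
\]
Given positions $z=(z_1,\dots,z_N)$, the edge indicators $y_{ij}=y_{ji}$ are independent Bernoulli variables with means $p(z_i-z_j)$. Define
\[
\ell_{ij}(v)=y_{ij}\eta(v)-\log(1+\rme^{\eta(v)}),\qquad U_i(\,\cdot\,;w)=\sum_{j\ne i}\ell_{ij}(\,\cdot\,-w_j).
\]
With independent priors of density $h$, the posterior is
\[
\pi(z)\propto\prod_i h(z_i)\exp\{\tfrac12U_i(z_i;z)\}.
\]

\subsection{Alignment of the latent positions}
Positions are identified only up to rigid motions. Let $x=(x_1,\dots,x_N)$ be the true positions. We write $\hat z=Tz$ for the Procrustes alignment of $z$, where the rigid motion $T$ minimises $\sum_i|Tz_i-x_i|^2$. For a law $\nu$ on configurations, conditional on $x$ and $y$, we denote by $\nu_i$ the law of $\hat z_i$. We compare marginals through
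\[
\dc(\nu_i,\pi_i)=\sup_{E\subset\R^2\text{ convex}}|\nu_i(E)-\pi_i(E)|,\qquad
\mathcal D(\nu,\pi)=\frac1N\sum_i\dc(\nu_i,\pi_i).
\]
Thus $\mathcal D\to0$ means that, for all but $o(N)$ nodes, every convex credible region receives asymptotically the right probability.

Norms of configurations are normalised: $\|u\|_k^k=N^{-1}\sum_i|u_i|^k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $O(N^{-k})$ for every $k$. We call such failure probabilities negligible.

\section{Assumptions}\label{sec:ass}
The following are in force throughout.

\begin{assumption}
The $x_i$ are independent with a density $f\in C^2(\R^2)$ of compact support $\Omega$. The graph is drawn from the model at $x$, and $\beta,\gamma$ are known.
\end{assumption}

\begin{assumption}
The prior density $h$ is positive on $\R^2$, and $\log h$ is Lipschitz.
\end{assumption}

\begin{assumption}
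The box side $b=b_N$ satisfies $0\le b\le N^{-a}$ for some fixed $a\in(0,1/4]$.
\end{assumption}

\begin{remark}
The link is the one used in the experiments of Rastelli et al.\ (2018), including its singularity at $v=0$. We work in the plane instead of a square, so that a slowly drifting configuration never meets a boundary. The exponent $a$ may be arbitrarily small.
\end{remark}

\section{Two grid approximations}\label{sec:grid}
Let $\bc(v)$ be the centre of the box containing $v$, with $\bc(v)=v$ if $b=0$. We apply $\bc$ to configurations node by node. The noisy likelihood of Rastelli et al.\ (2018, Section 6) gives the \emph{noisy posterior}
\begin{equation}\label{eq:noisypost}
\tpi(z)\propto\prod_ih(z_i)\exp\{\tfrac12U_i(z_i;\bc(z))\},
\end{equation}
whereas their \emph{noisy full conditional} for $z_i$ is proportional to
\begin{equation}\label{eq:noisycond}
h(z_i)\exp\{U_i(z_i;\bc(z))\}.
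\end{equation}
A sweep of the \emph{noisy Gibbs sampler} draws $z_1,\dots,z_N$ in turn from \eqref{eq:noisycond}. The actual full conditional of $\tpi$ is different, being proportional to
\begin{equation}\label{eq:truecond}
h(z_i)\exp\{\tfrac12U_i(z_i;\bc(z))+\tfrac12U_i(\bc(z_i);z)\}.
\end{equation}
The last term is constant on each box. Within a box, therefore, $\tpi$ uses only half of the log-likelihood.

\begin{proposition}
For every graph with $N\ge2$ and every $b>0$, no positive density has the full conditionals \eqref{eq:noisycond}.
\end{proposition}
\begin{proof}
Suppose that one does, and fix $z_3,\dots,z_N$. Take $z_1,z_1'$ in boxes with centres $c_1\ne c_1'$, and $z_2,z_2'$ in a common box. Consider the mixed second difference of the log-density over these four points. It is zero by the conditional of $z_1$. By the conditional of $z_2$, the function $\ell_{12}(\cdot-c_1)-\ell_{12}(\cdot-c_1')$ is then constant on every box. This is impossible, since at $c_1$ the second term is differentiable and the first is not.
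\end{proof}

\section{Theoretical guarantees}\label{sec:main}
\subsection{The bias field}
Let $g=\nabla\eta=-\gamma v/|v|$, with $g(0)=0$, and let $K=p(1-p)gg^\top$. Define
\begin{equation}\label{eq:m}
I=K*f,\qquad m=-\tfrac1{24}\,(g\,\Delta p)*f,\qquad\text{where }\ \Delta p=\gamma p(1-p)\Big\{\gamma(1-2p)-\frac1{|v|}\Big\}.
\end{equation}
Both $I$ and $m$ are locally Lipschitz. The positive definite matrix $I(x_i)$ is the Fisher information per pair about the position of node $i$. The bias field solves
\begin{equation}\label{eq:B}
\int K(v-w)\{B(v)-B(w)\}f(w)\,\rmd w=m(v),\qquad v\in\Omega.
\end{equation}
We call a vector field \emph{rigid} if it is affine with antisymmetric linear part.

\begin{proposition}\label{prop:B}
Equation \eqref{eq:B} has a unique continuous solution orthogonal in $L^2(f)$ to the rigid fields. For given $f$ and $\beta$, it is nonzero for all $\gamma$ outside a discrete set, and for all $\gamma\le1/\operatorname{diam}\Omega$.
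\end{proposition}
\begin{proof}
The operator on the left is self-adjoint on $L^2(f)$, and is an invertible multiplication minus a compact operator. Its quadratic form vanishes only if $(v-w)\cdot\{B(v)-B(w)\}=0$ almost everywhere. Fixing three non-collinear values of $w$ shows that $B$ is then rigid. The kernel $g\Delta p$ is odd and parallel to its argument, so symmetrisation shows that $m$ is orthogonal to the rigid fields. The Fredholm alternative gives $B$, and $B=I^{-1}\{m+K*(Bf)\}$ is continuous.

Symmetrisation also gives, with $p=p(v-w)$,
\[
\int v\cdot m(v)f(v)\,\rmd v=\frac{\gamma^2}{48}\iint p(1-p)\{\gamma|v-w|(1-2p)-1\}f(v)f(w)\,\rmd v\,\rmd w.
\]
The double integral is analytic in $\gamma$, and negative for $0\le\gamma\le1/\operatorname{diam}\Omega$. Wherever it is nonzero, so are $m$ and $B$.
\end{proof}

\subsection{Errors of the noisy Gibbs sampler}
Write $x_{ij}=x_i-x_j$, $\bar y_{ij}=y_{ij}-p(x_{ij})$ and $\av_j=N^{-1}\sum_{j\ne i}$. Let
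\[
\zeta_i=I(x_i)^{-1}\av_j\bar y_{ij}\,g(x_{ij}),\qquad \xi_i=\{NI(x_i)\}^{-1/2}G_i,
\]
where the $G_i$ are independent standard Gaussian vectors, independent of $(x,y)$. The term $\zeta_i$ is the estimation error, and $\xi_i$ is the posterior fluctuation. We also write $B$ and $m$ for the vectors $(B(x_i))_i$ and $(m(x_i))_i$.

\begin{theorem}\label{thm:chain}
There is $\delta_0=\delta_0(\beta,\gamma,f)>0$ with the following property. Start the noisy Gibbs sampler from a configuration, possibly depending on the data, such that $\|\hat z^0-x\|_\infty\le\delta_0$ w.o.p. Fix $q>0$ and let $\log^3N\le t\le N^q$. Then the state $z^t$ after $t$ sweeps can be coupled with $\xi$ so that, w.o.p.,
\begin{equation}\label{eq:main}
\big\|\hat z^t-(x+\zeta+\xi+b^2B)\big\|_1\le N^{-a/30}\,(b^2+N^{-1/2}).
\end{equation}
A draw from the exact posterior satisfies the same statement with $b=0$.
\end{theorem}
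The proof is given in Appendices \ref{app:prelim}--\ref{app:chain}.

\begin{corollary}\label{cor:threshold}
Let $\nu^t$ be the law of $z^t$ in Theorem \ref{thm:chain}, and $\Phi$ the standard normal distribution function. If $N^{1/4}b\to\lambda\in[0,\infty)$, then, in probability,
\[
\mathcal D(\nu^t,\pi)\to\int\Big\{2\Phi\Big(\frac{\lambda^2}{2}\,|I(v)^{1/2}B(v)|\Big)-1\Big\}f(v)\,\rmd v.
\]
If $B\ne0$, then $\mathcal D(\nu^t,\pi)\to0$ in probability if and only if $b=o(N^{-1/4})$.
\end{corollary}
\begin{proof}
By Markov's inequality, the error in \eqref{eq:main} is $o(N^{-1/2})$ in conditional probability for all but $o(N)$ nodes. The $\delta$-neighbourhood of the boundary of a planar convex set has standard Gaussian measure $O(\delta)$. For these nodes, $\nu_i^t$ and $\pi_i$ are thus within $o(1)$ of Gaussians with covariance $\{NI(x_i)\}^{-1}$, whose means differ by $b^2B(x_i)$. The distance between these Gaussians is attained by a half-plane, and the law of large numbers gives the limit.

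If $N^{1/4}b\to\infty$, the same half-planes give $\mathcal D\ge\int_{\{B\ne0\}}f-o_P(1)$. The last claim follows by passing to subsequences.
\end{proof}

\begin{remark}
Take $b=N^{-1/4-o(1)}$. Evaluating every noisy conditional once costs $N^{3/2+o(1)}$ operations. Step 4 of Appendix \ref{app:chain} shows that, after burn-in, at most $N^{3/4+o(1)}$ nodes change box in a sweep, so maintaining the counts costs at most $N^{7/4+o(1)}$. Both costs are far below the number of edges.
\end{remark}

\subsection{Errors of the noisy posterior}
\begin{theorem}\label{thm:post}
The noisy posterior satisfies the following.
\begin{enumerate}
\item W.o.p., $\|\tpi-\pi\|_{\mathrm{TV}}\le CNb$, where $C$ does not depend on $N$ or $b$.
\item If $Nb\to\infty$ and $\sqrt N\,b\to0$, then $\|\tpi-\pi\|_{\mathrm{TV}}\to1$ in probability.
\item If $\sqrt N\,b\to\infty$, then $\mathcal D(\tpi,\pi)\ge1/20$ with probability tending to one.
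\end{enumerate}
\end{theorem}
The proof is given in Appendix \ref{app:post}.

\begin{corollary}
Let $N^{-1/2}\ll b\ll N^{-1/4}$. With probability tending to one, $\tpi$ is not invariant for the noisy Gibbs sampler. Started from $\tpi$, the sampler reduces the marginal error $\mathcal D(\cdot,\pi)$ from at least $1/20$ to $o_P(1)$ in $\lceil\log^3N\rceil$ sweeps.
\end{corollary}
\begin{proof}
A draw from $\tpi$ is an admissible start by Lemma \ref{lem:warm} below. Apply Corollary \ref{cor:threshold} and Theorem \ref{thm:post}(c).
\end{proof}

\section{Conclusions}
The noisy full conditionals and the noisy posterior are different approximations. The conditionals give correct marginals with slightly more than $\sqrt N$ boxes, while the posterior fails to do so with $o(N)$ boxes. In practice, this means that the incompatibility should not be repaired: an accept--reject step that made $\tpi$ invariant would make the target less accurate.

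Our analysis has limits. Theorem \ref{thm:chain} concerns exact draws from the noisy conditionals, whereas \texttt{NoisyLPM} makes one Metropolis step per visit. It covers polynomially many sweeps from a warm start, and does not assert closeness of the joint law in total variation. We have not treated unknown global parameters or sparse graphs. In particular, our results do not address the clustering at box centres that Rastelli et al.\ (2018) observe in a sparse coauthorship network.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alquier, P., Friel, N., Everitt, R. and Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Stat. Comput.} 26.
\item Arnold, B. C. and Press, S. J. (1989). Compatible conditional distributions. \emph{J. Amer. Statist. Assoc.} 84.
\item Goodman, J. and Sokal, A. D. (1989). Multigrid Monte Carlo method. Conceptual foundations. \emph{Phys. Rev. D} 40.
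\item Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39.
\item Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R. and Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. \emph{J. Mach. Learn. Res.} 1.
\item Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.} 97.
\item Khudiakova, K. A., Maas, J. and Pedrotti, F. (2024). $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.
\item Li, Z. and Smith, A. (2026). Accurate and efficient MCMC for latent position models. arXiv:2605.30134.
\item Lin, N., Smith, A. and Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.
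\item Mitrophanov, A. Y. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. \emph{J. Appl. Probab.} 42.
\item Rastelli, R., Maire, F. and Friel, N. (2018). Computationally efficient inference for latent position network models. arXiv:1804.02274.
\item Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. R. Stat. Soc. B} 59.
\item Sheppard, W. F. (1898). On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale. \emph{Proc. London Math. Soc.} 29.
\item Spencer, N. A. and Shalizi, C. R. (2017). Projective, sparse, and learnable latent position network models. arXiv:1709.09702.
\item Tian, Y., Sun, J. and He, Y. (2026). Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677.
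\end{list}}

\appendix
\section{Appendix}
Throughout, $N$ is large. The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, do not depend on $N$ or $b$. Put
\[
L=\lceil\log^2N\rceil,\quad \eps=\frac{L}{\sqrt N},\quad \sigma=b+\eps,\quad \tau=b^2+\frac1{\sqrt N},\quad \rho=L^2\sigma,\quad\kappa=N^{-a/10}.
\]
We often use that $\sigma^2\lesssim\tau$, that $\eps\le L\tau\le\sigma$, and that $L^k\sigma\le\kappa^9$ for each fixed $k$.

A \emph{frame} is obtained by applying one rigid motion to $z$, the grid and the prior, while keeping $x$ fixed. In a given frame we write $u=z-x$, and we write $\hat u=\hat z-x$. Our estimates hold simultaneously for all placements of the grid, so frames may depend on the data.

Let $K_{ij}=K(x_{ij})$. Let $D$ be block diagonal with $D_i=\av_jK_{ij}$, and let $A$ be strictly lower triangular with $A_{ij}=K_{ij}/N$ for $j<i$. Set
\[
H=D-A-A^\top,\qquad\Gamma=(D-A)^{-1}A^\top.
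\]
Let $P$ be the orthogonal projection onto the rigid fields evaluated at $x$, and let $\psi(s)=\min(s,s^2)$.

In terms multiplied by $\bar y_{ij}$, we replace $\eta(v)$ by $\beta-\gamma(|v|^2+\rme^{-2L})^{1/2}$, whose gradient we call $\tilde g$. This changes each conditional law negligibly. The field $\tilde g$ is $O(\rme^L)$-Lipschitz. Both $g$ and $\tilde g$ vary by $O(\min\{1,|\alpha|/|v|\})$ between $v$ and $v+\alpha$, and
\begin{equation}\label{eq:min}
\min\{1,|\alpha|/|v|\}\le2(|\alpha|+\eps)/(|v|+\eps).
\end{equation}
Finally, define
\[
\Lambda_i(w,s)=\sup_{|v-x_i|\le s}\big|\av_j\bar y_{ij}\{\tilde g(v-w_j)-\tilde g(x_{ij})\}\big|.
\]

\subsection{Preliminary results}\label{app:prelim}
\begin{lemma}\label{lem:data}
The following hold w.o.p., uniformly in all the variables that appear.
\begin{enumerate}
\item A disc of radius $s\ge\eps$ contains $O(Ns^2)$ of the $x_j$. Hence $\av_j(|v-x_j|+\eps)^{-k}\lesssim1$ for fixed $k\in(0,2)$, and $\av_j\min(1,s/|v-x_j|)^2\lesssim s^2\log N$.
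\item In the maximum norm, $D_i-I(x_i)$, $HB-m$, $PB$ and $\zeta$ are $O(\eps)$, while $A\zeta$, $A^\top\zeta$ and $P\zeta$ are $O(\eps^2)$. The bounds for $\zeta$ also hold for $\xi$.
\item $\Lambda_i(w,1)\lesssim\|w-x\|_4+\eps$.
\item Let $s\in[\eps,1]$, and let $w,w'$ be within $s$ of $x$ in the maximum norm. Let $w^{(i)}$ agree with $w$ before index $i$, and with $w'$ after it. Then $\|(\Lambda_i(w^{(i)},s))_i\|_2\lesssim s\eps$. For $s=1$, it suffices that $w,w'$ be within $N$ of $x$.
\item $U_i(v;x)-U_i(x_i;x)\le-cN\psi(|v-x_i|)+CN\eps$.
\item $|\sum_{i<j}\bar y_{ij}|z_i-z_j||\le\eps\sum_{i<j}|z_i-z_j|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Chernoff's bound to squares of side $\eps$, then sum over dyadic annuli.

(b) The first bounds follow from Hoeffding's inequality. Given $x$, the entries of $A\zeta$, $A^\top\zeta$ and $P\zeta$ are linear in the $\bar y_{jk}$ with coefficients $O(N^{-2})$, so they are $O(L/N)$. Gaussian tails give the same for $\xi$.

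(c) Hoeffding's inequality on a net of size $\rme^{O(L)}$ gives $|\av_j\bar y_{ij}\tilde g(v-x_j)|\lesssim\eps$ for $|v-x_i|\le1$. The cost of replacing $x_j$ by $w_j$ is bounded by \eqref{eq:min}, H\"older's inequality and (a) with $k=4/3$.

(d) The quantity $(\sum_i\Lambda_i^2)^{1/2}$ is the supremum of
\[
\sum_i\theta_i\cdot\av_j\bar y_{ij}\{\tilde g(v_i-w_j^{(i)})-\tilde g(x_{ij})\}
\]
over $\sum_i|\theta_i|^2=1$ and $|v_i-x_i|\le s$. Given $x$, and for fixed $(\theta,v,w,w')$, this sum is sub-Gaussian with variance proxy $O(s^2N^{-1}\log N)$, by (a). A net of mesh $\rme^{-3L}$ in these variables has size $\rme^{O(NL)}$. A union bound over the net and over dyadic $s$ bounds the supremum by $Cs\sqrt{L\log N}\le CsL$.

(e) Given $x_i$, the mean of each summand is minus an average of Bernoulli divergences. Since $\log(1+\rme^\eta)$ is strictly convex in $\eta$, this mean is at most
\[
-c\int\psi\big(\big||v-w|-|x_i-w|\big|\big)f(w)\,\rmd w.
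\]
We have $|v-w|^2-|x_i-w|^2=(v-x_i)\cdot(v+x_i-2w)$, and thin slabs have small $f$-mass. So the mean is at most $-c|v-x_i|^2$ for bounded $v$, and Hoeffding's inequality on a net concludes in that case. For large $|v|$, all degrees are at least $cN$, so $U_i(v;x)\le\sum_jy_{ij}\eta(v-x_j)\le-cN|v|$, whereas $U_i(x_i;x)\ge-CN$.

(f) For a set of $k\le N/2$ nodes, the sum of $\bar y_{ij}$ across its cut exceeds $\eps k(N-k)$ in modulus with probability at most $2\rme^{-kL^2}$. Hence w.o.p.\ no cut does so. Integrate over the cuts made by lines, using Crofton's formula.
\end{proof}

\begin{lemma}\label{lem:rigid}
The following hold w.o.p., for all $z$ and $u$.
\begin{enumerate}
\item If $N^{-2}\sum_{i,j}\big||z_i-z_j|-|x_{ij}|\big|\le\delta\le c$, then $\|z-x\|_1\lesssim\delta$ in some frame.
\item If $\|u\|_1\le c$, then $\hat u_i=u_i-(Pu)_i+O(\|u\|_1(\|u\|_1+|u_i|))$.
\item The matrix $(D-A)^{-1}$ is bounded in every $\ell^k$ norm. For $k\ge1$,
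\[
\|\Gamma^ku\|_\infty\lesssim\|u\|_1,\qquad\|(1-P)\Gamma^ku\|_\infty\lesssim\rme^{-ck}\|u\|_1.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix three small discs of positive $f$-mass around non-collinear points. Each contains at least $cN$ nodes. Given a nonnegative symmetric array, Markov's inequality provides one \emph{anchor} in each disc such that their three mutual entries and three row averages are at most $C$ times the average of the array.

(a) Use the array of distance errors. A rigid motion matches the anchors up to $O(\delta)$. Let $\delta_i$ be $\delta$ plus the distance errors between $i$ and the anchors. If $\delta_i\le1$, subtracting squared distances gives $x_{kl}\cdot u_i=O(\delta_i)$ for anchors $k,l$, so $|u_i|\lesssim\delta_i$. If $\delta_i>1$, the triangle inequality gives the same bound. Average over $i$.

(b) The optimal orthogonal matrix is the polar factor of a cross-covariance matrix, which is within $O(\|u\|_1)$ of the nondegenerate covariance of $x$. The optimal motion is therefore within $O(\|u\|_1)$ of the identity, and $\hat u-u$ is rigid up to the stated error. The first-order conditions read $P\hat u=0$, which identifies the rigid field.

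(c) Use anchors for the array $(x_{ij}\cdot(u_i-u_j))^2$, whose average is $O(\langle u,Hu\rangle)$. A triangle is infinitesimally rigid, so after subtracting a rigid field the anchors satisfy $|u_k|^2\lesssim\langle u,Hu\rangle$. The three numbers $x_{ik}\cdot u_i$ determine $u_i$ stably. Hence
\[
\|(1-P)u\|_2^2\lesssim\langle u,Hu\rangle,
\]
and the kernel of $H$ consists of the rigid fields.

By forward substitution and Gronwall's inequality, $(D-A)^{-1}$ has diagonal blocks $O(1)$ and other blocks $O(1/N)$. So $\Gamma$ has blocks $O(1/N)$, and maps $\ell^1$ boundedly to $\ell^\infty$. With $d=u-\Gamma u$ we have $Hu=(D-A)d$, and
\[
\langle u,Hu\rangle-\langle\Gamma u,H\Gamma u\rangle=\langle d,Dd\rangle\ge c\|Hu\|_2^2\ge c'\langle u,Hu\rangle.
\]
Thus $(1-P)\Gamma^ku$ decays geometrically in $\ell^2$. Since $\Gamma$ fixes the rigid fields, so do the increments of $\Gamma^ku$. One more application of $\Gamma$ gives the bounds in $\ell^\infty$.
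\end{proof}

\begin{lemma}\label{lem:warm}
A draw from $\pi$ or from $\tpi$ satisfies $\|\hat u\|_\infty\lesssim\sigma^{1/4}$ w.o.p.
\end{lemma}
\begin{proof}
Let $\delta_{ij}=\big||z_i-z_j|-|x_{ij}|\big|$. The two log-likelihoods differ by $O(N^2b)$. Use the divergence bound in the proof of Lemma \ref{lem:data}(e), Lemma \ref{lem:data}(f), and $s\le1+\psi(s)$. They show that either log-likelihood at $z$, minus the exact one at $x$, is at most
\[
-c\sum_{i<j}\psi(\delta_{ij})+CN^2\sigma.
\]
This difference is at least $-CN^2\sigma$ on $\{\|z-x\|_\infty\le1/N\}$, a set of prior mass at least $\rme^{-CN\log N}$. So w.o.p.\ the average of $\psi(\delta_{ij})$ is $O(\sigma)$, and that of $\delta_{ij}$ is $O(\sqrt\sigma)$. By Lemma \ref{lem:rigid}, $\|\hat u\|_1\lesssim\sqrt\sigma$.

Let $T_i$ be the Procrustes motion computed without node $i$. By the proof of Lemma \ref{lem:rigid}(b), its frame is within $O(\sqrt\sigma)$ of that of $T$. Condition on $z_{-i}$ and use the frame of $T_i$. Since $\ell_{ij}$ is $\gamma$-Lipschitz, the conditional log-density of $z_i$ under either law is $U_i(\cdot;x)+\log h+O(N\sqrt\sigma)$, up to a constant. Lemma \ref{lem:data}(e) then gives $|u_i|\lesssim\sigma^{1/4}$ w.o.p.
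\end{proof}

\subsection{A single update}
Suppose that $x_i+u$ is drawn from the density proportional to $h\exp U_i(\cdot;w)$. In this subsection $u\in\R^2$. Put $d=w-x$, $r=\|d\|_4+\sigma$, and
\[
F(v,\alpha)=\{p(v)-p(v-\alpha)\}\,g(v-\alpha).
\]
Let $S_i(u)$ be $N^{-1}$ times the gradient of the log-density. For $|u|\le s\le1$,
\begin{equation}\label{eq:score}
S_i(u)=I(x_i)\zeta_i+\av_jF(x_{ij},d_j-u)+O(\Lambda_i(w,s)+\eps^2).
\end{equation}
For bounded $v$ we have
\begin{equation}\label{eq:F}
|F(v,\alpha)|\lesssim|\alpha|,\qquad \partial_\alpha F(v,\alpha)=K(v)+O(|\alpha|/|v|)\quad\text{if }|\alpha|\le|v|/2.
\end{equation}
Hence $|F(v,\alpha)-K(v)\alpha|\lesssim|\alpha|\min(1,|\alpha|/|v|)^{1/2}$. By \eqref{eq:min}, Cauchy--Schwarz and Lemma \ref{lem:data}(a),
\begin{equation}\label{eq:lin}
\av_jF(x_{ij},d_j-u)=-D_iu+\av_jK_{ij}d_j+O((r+|u|)^{3/2}).
\end{equation}

We use the following result of Khudiakova et al.\ (2024, Corollary 2.4). If a probability density is $k$-strongly log-concave, and a second one is obtained by multiplying it by the exponential of an $l$-Lipschitz function, then the two can be coupled at distance at most $l/k$ almost surely.

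\begin{lemma}\label{lem:update}
Assume the conclusions of Lemma \ref{lem:data}, and let $r\le c$.
\begin{enumerate}
\item W.o.p., $|u|\lesssim r$.
\item Suppose that $|S_i(u)+D_i(u-\mu)|\le\lambda+\vartheta|u|$ for $|u|\le s$, where $\vartheta\le c$ and $C(r+|\mu|+\lambda)\le s\le1$. Then $u$ can be coupled with $\xi_i$ so that, w.o.p.,
\[
|u-\mu-\xi_i|\lesssim\lambda+(\vartheta+\eps)(|\mu|+\eps).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:score}, \eqref{eq:lin} and Lemma \ref{lem:data}(c), we have $u\cdot S_i(u)\le-c|u|^2$ for $Cr\le|u|\le c_1$, where $c_1$ is a small constant. By Lemma \ref{lem:data}(e), the log-density at $u$ exceeds that at $0$ by at most $-cN\psi(|u|)+CNr+C|u|$. This controls $|u|\ge c_1$ when $r$ is small. The log-density is $O(N)$-Lipschitz, so the density is at most $CN^2$. As $Nr^2\ge L^2$, the mass outside radius $2Cr$ is negligible.

(b) The same radial argument, together with (a), confines $u$ to the disc of radius $s_1=C'(|\mu|+\lambda+\eps)\le s$. On this disc, the log-density differs from that of $\mathcal N(\mu,(ND_i)^{-1})$ by an $N(\lambda+\vartheta s_1)$-Lipschitz function. Extend this function to $\R^2$ with the same constant. The resulting law can be coupled with the Gaussian at distance $O(\lambda+\vartheta s_1)$. For large $C'$ and small $\vartheta$, it therefore also has negligible mass outside the disc, and so differs negligibly from the law of $u$. Replacing $D_i$ by $I(x_i)$ costs $O(\eps^2)$.
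\end{proof}

When (b) is applied successively, each $G_i$ is standard Gaussian given the data and the past. These vectors are therefore independent of each other and of the data.

\subsection{Convergence to the scale of a box}
\begin{proposition}\label{prop:coarse}
In the setting of Theorem \ref{thm:chain}, w.o.p.
\[
\|\hat u^t\|_\infty\lesssim\sigma\quad\text{and}\quad\|z^{t+1}-z^t\|_\infty\lesssim\sigma\qquad\text{for all }L\le t\le N^q.
\]
If $b\le1/N$, the same holds for the Gibbs sampler of $\tpi$.
\end{proposition}
\begin{proof}
Fix the Procrustes frame at some time, relabelled $0$, and suppose that $r=\|u^0\|_4+\sigma$ is small. By Lemma \ref{lem:update}(a), each new value satisfies $|u_i|^4\lesssim\|u\|_4^4+\sigma^4$, where $u$ is the current state. An update thus multiplies $\|u\|_4^4+\sigma^4$ by at most $1+C/N$. For fixed $k$, all values drawn in the next $k$ sweeps are therefore at most $C_kr$.

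Apply Lemma \ref{lem:update}(b) with $\mu=D_i^{-1}\av_jK_{ij}u_j$, $\vartheta=0$, and $s$ a large multiple of $C_kr$. By \eqref{eq:score} and \eqref{eq:lin}, for $1\le t\le k$,
\[
(Du^t-Au^t-A^\top u^{t-1})_i=O_k(\Lambda_i+\sigma+r^{3/2}).
\]
Lemma \ref{lem:data}(c,d) gives $\|\Lambda\|_\infty\le C_kr$ and $\|\Lambda\|_2\lesssim\sigma$, so $\|\Lambda\|_4\le C_k\sqrt{r\sigma}$. By Lemma \ref{lem:rigid}(b,c),
\[
\|\hat u^k\|_4\le C\rme^{-ck}r+C_k(\sqrt{r\sigma}+r^{3/2}).
\]
Choose $k$ large and then $\delta_0$ small. The right side is then at most $\frac12\|u^0\|_4+C\sigma$. Iterating gives $\|\hat u^t\|_4\lesssim\sigma$ after $O(\log N)$ sweeps, and Lemma \ref{lem:update}(a) gives the two claims. There are polynomially many updates, so all these events hold together w.o.p.

If $b\le1/N$, the density \eqref{eq:truecond} is within a constant factor of the exact conditional. The bounds on $|u_i|$ and $|u_i-\mu|$ used above therefore hold w.o.p.\ for it as well.
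\end{proof}

\subsection{Averages of rounding errors}
Let $e(v)=\bc(v)-v$. Split the indices into $\lceil1/\kappa\rceil$ consecutive blocks of nearly equal size, and the plane into fixed squares of side $\kappa$. A \emph{group} $J$ consists of the nodes in one block whose true positions lie in one square. There are $O(\kappa^{-3})$ groups, and w.o.p.\ each has $O(\kappa^3N)$ nodes.

\begin{lemma}\label{lem:round}
The following hold w.o.p., simultaneously for all placements of the grid.
\begin{enumerate}
\item For all $i$, $\av_jF(x_{ij},e(x_j))=b^2m(x_i)+O(\kappa\tau)$.
\item There are vectors $\chi_j=\zeta_j+\xi_j+O(\sqrt\kappa\,\eps)$ such that, for all groups $J$ and all $|\alpha|\le1$,
\[
\Big|\frac1N\sum_{j\in J}\{e(x_j+\chi_j+\alpha)-e(x_j)\}\Big|\lesssim\sigma(|\alpha|+\eps).
\]
The same bound holds with $0$ in place of $\chi_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are trivial if $b\le1/N$, so let $b>1/N$. We first fix the grid and $\alpha$.

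(a) The summands are $O(b)$. Given $x_i$, their average is w.o.p.\ within $O(b\eps)$ of
\[
\int\{p(x_i-w)-p(x_i-\bc(w))\}\,g(x_i-\bc(w))f(w)\,\rmd w.
\]
Boxes within $2b$ of $x_i$ contribute $O(b^3)$. Consider another box, with centre $w_0$ at distance $s$ from $x_i$. Odd terms in the Taylor expansion about $w_0$ integrate to zero, so the box contributes
\[
\frac{b^4}{24}\,g(x_i-w_0)\{\Delta p(x_i-w_0)f(w_0)-2\nabla p(x_i-w_0)\cdot\nabla f(w_0)\}+O(b^5/s^2).
\]
The coefficient of $b^4$ has gradient $O(s^{-2})$ in $w_0$. The sum over boxes is therefore
\[
\frac{b^2}{24}\int g(x_i-w)\{\Delta p(x_i-w)f(w)-2\nabla p(x_i-w)\cdot\nabla f(w)\}\,\rmd w+O(b^3\log N).
\]
The field $g$ is constant along rays and $\nabla p$ is radial, so $\sum_k\partial_k(g\,\partial_kp)=g\Delta p$. There is no mass at the origin, because $g\,\partial_kp$ is bounded. Integration by parts now turns the main term into $b^2m(x_i)$.

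(b) We construct shifts that do not depend on where the nodes lie within their squares. Realise $y_{jk}=\mathbf 1\{V_{jk}\le p(x_{jk})\}$ with independent uniform variables $V_{jk}$. Let $x_j^\circ$ be the centre of the square containing $x_j$. Define $\chi_j$ by the formula for $\zeta_j+\xi_j$, with $x^\circ$ replacing $x$ everywhere, including in $y$.

Given $x$, the change in $N\zeta_j$ is a sum of independent, bounded, centred terms. The $k$th has variance $O(\kappa+\min(1,\kappa/|x_{jk}|)^2)$, so the total variance is $O(N\kappa)$. By Bernstein's inequality, $\zeta_j$ changes by $O(\sqrt\kappa\,\eps)$. The change in $\xi_j$ is $O(\kappa\eps)$.

Now condition on $(x^\circ,V,G)$. The shifts are fixed, and w.o.p.\ are $O(\eps)$. The $x_j$ are independent, with density $f\mathbf 1_Q/f(Q)$ on their squares $Q$. In grid coordinates, the $k$th component of $e(v+\alpha')-e(v)$ is the derivative in $v_k$ of a function bounded by $b|\alpha'|$. Since $f\mathbf 1_Q$ has uniformly bounded variation,
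\[
\Big|\int_Q\{e(v+\alpha')-e(v)\}f(v)\,\rmd v\Big|\lesssim b|\alpha'|.
\]
Each summand thus has conditional mean $O(b\min\{1,(|\alpha|+\eps)/f(Q)\})$. W.o.p., $Q$ contains at most $Nf(Q)+N\eps$ nodes. The conditional mean of the normalised sum is therefore $O(b(|\alpha|+\eps))$, and Hoeffding's inequality bounds its fluctuation by $O(b\eps)$.

For uniformity, take a net of mesh $N^{-4}$ in $\alpha$ and in the origin and orientation of the grid. Passing to the nearest net point changes $e$ by $O(N^{-4})$, except at points within $O(N^{-4})$ of a line of the net's grid. In a bounded region these strips have area $O(N^{-3})$. By the same conditioning and Hoeffding's inequality, they contain $O(N\eps)$ of the points in the sum, which contribute $O(b\eps)$. In (a), we also discard the terms with $|x_{ij}|\le2\sigma$, at a cost $O(b\sigma^2)$. For the remaining terms $F$ is Lipschitz in its second argument, by \eqref{eq:F}.
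\end{proof}

\subsection{Proof of Theorem \ref{thm:chain}}\label{app:chain}
Call a set of nodes \emph{small} if it has at most $N\kappa\tau/\rho$ elements. Terms of size $O(\rho)$ on a small set contribute $O(\kappa\tau)$ to an average. The theorem follows from the next claim.

\medskip\noindent\textbf{Claim.} \emph{Let $L\le t\le N^q-L$ and $L\tau\le r\lesssim\sigma$. Suppose that $|\hat u_j^t|\le r$ outside a small set. Then w.o.p., outside a small set,}
\begin{equation}\label{eq:claim}
\hat u_j^{t+L}=b^2B(x_j)+\zeta_j+\xi_j+O(L\sqrt\kappa\,r).
\end{equation}

Indeed, Proposition \ref{prop:coarse} lets us start with $r=C\sigma$ at any time after $L$. Each application replaces $r$ by $C(L\tau+L\sqrt\kappa\,r)$, so a bounded number of applications gives $r\lesssim L\tau$. One more gives an $\ell^1$ error $O(L^2\sqrt\kappa\,\tau)$, which is at most $\kappa^{1/3}\tau$. This is \eqref{eq:main}. For the exact posterior, take $b=0$ and start the chain from $\pi$, as Lemma \ref{lem:warm} permits.

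To prove the claim, fix the Procrustes frame at time $t$ and relabel the times as $k=0,\dots,L$. Put
\[
\delta_j^k=\bc(x_j+u_j^k)-\bc(x_j),\qquad R=r+\max_{k\le L}\|\delta^k\|_1,
\]
and, for $k\ge1$,
\begin{equation}\label{eq:phi}
\varphi^k=D^{-1}(A\delta^k+A^\top\delta^{k-1}+b^2m).
\end{equation}
By Proposition \ref{prop:coarse}, $\|u^k\|_\infty$, $\|\delta^k\|_\infty$ and $R$ are $O(L\sigma)$. Also $\|\varphi^k\|_\infty\lesssim R$.

\medskip\noindent\emph{Step 1: the form of an update.}
In \eqref{eq:score} we have $d_j=e(x_j)+\delta_j$, with the current value of $\delta_j$. Let $|u|\le\rho$. Pairs with $|x_{ij}|<4\rho$ contribute $O(\rho^3)$ to each average below. For the others, \eqref{eq:F} gives
\[
F(x_{ij},d_j-u)=F(x_{ij},e(x_j))+K_{ij}(\delta_j-u)+O\big(\rho(|\delta_j|+|u|)/|x_{ij}|\big).
\]
Splitting at $|x_{ij}|=\kappa^2$, the average of $\rho|\delta_j|/|x_{ij}|$ over these pairs is $O(\rho^2\kappa^2+\rho R/\kappa^2)=O(\kappa R)$. With Lemma \ref{lem:round}(a),
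\[
S_i(u)=-D_i(u-\varphi_i^k-\zeta_i)+O(\Lambda_i+\kappa R+\rho|u|),
\]
where $\Lambda_i=\Lambda_i(w,\rho)$ at the time of the update. This bound holds with $R$ replaced by its running value, so Lemma \ref{lem:update}(b) applies.

By Lemma \ref{lem:data}(d), the number of $i$ with $\Lambda_i>\kappa\tau$ in a sweep is $O(\rho^2L^2/(\kappa\tau)^2)$. These nodes form a small set, because $N\tau^2\ge1$ and $\rho^3L^2\ll\kappa^3\tau$. Call them exceptional at time $k$. At time $0$, the exceptional nodes are those in the hypothesis. For $k\ge1$ and non-exceptional $i$,
\begin{equation}\label{eq:form}
u_i^k=\varphi_i^k+\zeta_i+\xi_i^k+O(\kappa R).
\end{equation}

\noindent\emph{Step 2: $\varphi^k$ is nearly constant on groups.}
In grid coordinates, $\bc$ is nondecreasing in each component. Let $\mathbf 1=(1,1)$, and let $n_J$ be the number of exceptional nodes in $J$. Suppose that $|u_j^k|\le\omega$ for non-exceptional $j$, with $\eps\le\omega\le\rho$. Each component of $\delta_j^k$ is then bounded in modulus by that of $\bc(x_j+\omega\mathbf 1)-\bc(x_j-\omega\mathbf 1)$. Lemma \ref{lem:round}(b) without shifts gives
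\begin{equation}\label{eq:local}
\frac1N\sum_{j\in J}|\delta_j^k|\lesssim\kappa^3\omega+\rho\,n_J/N.
\end{equation}
By \eqref{eq:form}, this applies with $\omega=CR$.

Let $i$ range over one group and $j$ over another, whose squares are at distance $s$. Then $K_{ij}$ varies by $O(\kappa/(\kappa+s))$. For a fixed first group,
\begin{equation}\label{eq:sum}
\sum_J\kappa^3\,\frac{\kappa}{\kappa+s_J}\lesssim\kappa.
\end{equation}
The order of $i$ and $j$ is fixed unless the two groups share an index block. The $O(\kappa^{-2})$ groups in that block contribute $O(\kappa R)$ to \eqref{eq:phi}. Finally, $D_i$ and $m(x_i)$ vary by $O(\kappa)$ on a group. So $\varphi^k$ varies by $O(\kappa R)$ on each group.

\medskip\noindent\emph{Step 3: rounding preserves average displacements.}
Let $k\ge1$, and let $\alpha$ be one value of $\varphi^k$ on $J$. By \eqref{eq:form} and Step 2, non-exceptional nodes of $J$ satisfy $|u_j^k-\chi_j^k-\alpha|\le\omega$, where now $\omega=C\sqrt\kappa R$. Componentwise,
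\[
\bc(x_j+\chi_j^k+\alpha-\omega\mathbf 1)\le\bc(x_j+u_j^k)\le\bc(x_j+\chi_j^k+\alpha+\omega\mathbf 1).
\]
For exceptional nodes these inequalities hold up to $O(\rho)$. Sum over $J$ and apply Lemma \ref{lem:round}(b) on both sides. With $\theta^k=\delta^k-\varphi^k-\zeta-\xi^k$, we obtain
\[
\Big|\frac1N\sum_{j\in J}\theta_j^k\Big|\lesssim\kappa^3\sqrt\kappa\,R+\rho\,n_J/N.
\]
The vector $\theta^k$ also satisfies \eqref{eq:local} with $\omega=CR$. Fix $i$, discard its index block, and replace $K_{ij}$ by a constant on each remaining group. By \eqref{eq:sum}, this costs $O(\kappa R)$. Hence $A\theta^k$ and $A^\top\theta^k$ are $O(\sqrt\kappa R)$ in the maximum norm. By Lemma \ref{lem:data}(b), the same holds with $\delta^k-\varphi^k$ in place of $\theta^k$.

\medskip\noindent\emph{Step 4: the linear recursion.}
Substitute this in \eqref{eq:phi}. Since $\|\delta^0\|_1\lesssim r$ by \eqref{eq:local}, we get $\|\varphi^1\|_\infty\lesssim r+\sqrt\kappa R$. For $k\ge2$,
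\[
(D-A)\varphi^k=A^\top\varphi^{k-1}+b^2m+O(\sqrt\kappa R).
\]
As $HB=m+O(\eps)$, Lemma \ref{lem:rigid}(c) gives, in the maximum norm,
\begin{equation}\label{eq:solve}
\varphi^k-b^2B=\Gamma^{k-1}(\varphi^1-b^2B)+O(L\sqrt\kappa R).
\end{equation}
By \eqref{eq:form}, non-exceptional nodes thus have $|u_j^k|\lesssim r+L\sqrt\kappa R$. Summing \eqref{eq:local} over groups gives $R\lesssim r+L\sqrt\kappa R$, so $R\lesssim r$. In particular, $O(Nr/b)$ nodes change box in a sweep when $b>0$.

By \eqref{eq:solve}, $\varphi^L-b^2B$ is rigid up to $O(L\sqrt\kappa\,r)$. Since $\|u^L\|_1\lesssim r$, Lemma \ref{lem:rigid}(b) shows that alignment subtracts $Pu^L$, up to $O(r\rho)$. The terms $b^2PB$, $P\zeta$ and $P\xi^L$ are $O(\kappa\tau)$. Together with \eqref{eq:form}, this proves \eqref{eq:claim}.\qed

\subsection{Proof of Theorem \ref{thm:post}}\label{app:post}
Expectations here are conditional on the data. Put $c_j=\bc(z_j)$ and
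\[
W_j=\nabla U_j(z_j;z),\qquad Q_j=\sum_{i\ne j}\Big(1+\frac1{|z_i-z_j|+b}\Big).
\]
Let $\bar W_j$ be the average of $\nabla U_j(\cdot;\bc(z))$ over the box of $z_j$. It depends only on the box labels. Throughout that box,
\begin{equation}\label{eq:grad}
\nabla U_j(\cdot;z)=\bar W_j+O(bQ_j),\qquad\nabla U_j(\cdot;\bc(z))=\bar W_j+O(bQ_j),
\end{equation}
and $Q_j$ varies by at most a constant factor. Given $z_{-j}$ and $c_j$, the density of $z_j$ is thus proportional to
\begin{equation}\label{eq:tilt}
\exp\{\lambda\,\bar W_j\cdot(z_j-c_j)+O(b^2Q_j+b)\},
\end{equation}
with $\lambda=1$ under $\pi$, and $\lambda=1/2$ under $\tpi$.

\begin{lemma}\label{lem:moment}
W.o.p., $\E(|W_j|^2+Q_j)\lesssim N$ for all $j$ under $\pi$, and also under $\tpi$ if $b\le1/N$.
\end{lemma}
\begin{proof}
Let $\nu$ be the exact conditional density of $z_j$. When $b\le1/N$, the conditional under $\tpi$ is at most $C\nu$. So it suffices to bound
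\[
X=\int|\nabla U_j(v;z)|^2\nu(v)\,\rmd v,\qquad X'=\sum_{i\ne j}\int\frac{\nu(v)}{|v-z_i|}\,\rmd v.
\]
Since $|\Delta\ell_{ij}(v)|\lesssim1+1/|v|$, integration by parts gives $X\lesssim N+X'$. Since $1/|v|=\operatorname{div}(v/|v|)$, each term of $X'$ is at most $\int|\nabla\nu|\lesssim1+\sqrt X$. Both $X$ and $X'$ are always $O(N^2)$, so negligible sets of $z_{-j}$ may be ignored.

By Lemma \ref{lem:warm}, Proposition \ref{prop:coarse} and stationarity, $\|\hat u\|_\infty\lesssim\eps$ w.o.p.\ under either law. In that frame, $\nu$ has negligible mass beyond $C\eps$ from $x_j$, by Lemma \ref{lem:update}(a). As $\nu\le CN^2$, that region contributes negligibly to $X'$. By Lemma \ref{lem:data}(a), nodes with $|x_{ij}|\ge C'\eps$ contribute $O(N)$, and there are $O(L^2)$ others. Thus $X'\lesssim N+L^2\sqrt X$, which gives $X+X'\lesssim N$.
\end{proof}

\begin{proof}[Proof of (a)]
We may assume that $0<b\le1/N$. Up to a constant, $\log(\tpi/\pi)=\frac12\sum_jR_j$, where
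\[
R_j=U_j(c_j;z)-U_j(z_j;z)=-\bar W_j\cdot(z_j-c_j)+O(b^2Q_j).
\]
By \eqref{eq:tilt}, the conditional mean of $z_j-c_j$ is $O(b^2(|\bar W_j|+bQ_j+1))$ under either law. Here $b|\bar W_j|$ and $b^2Q_j$ are bounded. By \eqref{eq:grad} and Lemma \ref{lem:moment},
\[
|\E R_j|\lesssim b^2\,\E(|W_j|^2+Q_j)\lesssim Nb^2.
\]
The sum of the two Kullback--Leibler divergences between $\pi$ and $\tpi$ equals $\frac12\sum_j(\E_{\tpi}R_j-\E_\pi R_j)$, which is $O(N^2b^2)$. Pinsker's inequality concludes.
\end{proof}

\begin{proof}[Proof of (b)]
Let $Y_j$ be the component of $(z_j-c_j)/b$ in the direction of $\bar W_j$, taking a fixed direction if $\bar W_j=0$. Let $M_j$ and $\tilde M_j$ be its conditional means given $(z_{-j},c_j)$ under $\pi$ and $\tpi$. We distinguish the two laws by the statistic $Z=\sum_j(Y_j-\tilde M_j)$.

By \eqref{eq:noisypost}, the positions are independent under $\tpi$ given the labels. So $\E_{\tpi}Z^2\le N$.

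Under $\pi$, moving $z_i$ within its box changes $Y_j-M_j$ by $O(b)$ for $j\ne i$. Conditioning on $(z_{-i},c_i)$ shows that the covariances of these centred variables are $O(b)$. Hence
\[
\E_\pi\Big\{\sum_j(Y_j-M_j)\Big\}^2\lesssim N+N^2b=o(N^3b^2).
\]
For a linear exponential tilt of the uniform law on a square, the mean in the direction of the tilt is increasing. Its derivative is a variance, which is bounded below for bounded tilts. By \eqref{eq:tilt},
\[
M_j-\tilde M_j\ge c\,b|\bar W_j|\,\mathbf 1\{b|\bar W_j|\le1\}-C(b^2Q_j+b).
\]
By Lemma \ref{lem:moment}, the error terms sum to $O_P(N^2b^2+Nb)=o_P(N^{3/2}b)$.

Apply \eqref{eq:score} and \eqref{eq:lin} in the Procrustes frame with $w=z$. Using $\|\hat u\|_\infty\lesssim\eps$, Theorem \ref{thm:chain} for $\pi$, and Lemma \ref{lem:data}(b,d), we get $W_j/N=-I(x_j)\xi_j+o(N^{-1/2})$ in $\ell^1$. By \eqref{eq:grad}, $\|W-\bar W\|_1=O_P(Nb)=o_P(\sqrt N)$. A positive fraction of the $|\bar W_j|$ therefore lie between $c\sqrt N$ and $C\sqrt N$. So, under $\pi$, $Z\ge cN^{3/2}b\gg\sqrt N$ with probability tending to one.
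\end{proof}

\begin{proof}[Proof of (c)]
The idea is that $\log\tpi$ has half the correct curvature inside boxes. Let $T_i$ be as in Lemma \ref{lem:warm}, and put
\[
Y_i=\{NI(x_i)\}^{1/2}(T_iz_i-x_i-\zeta_i),\qquad E_k=[2k-\tfrac12,2k+\tfrac12]\times[-3,3].
\]
Let $v_i$ be the displacement of $z_i$ that adds $(2,0)$ to $Y_i$. It depends on $z$ only through $z_{-i}$.

Consider any configuration with $\|\hat u\|_\infty+b\le s=C\sigma^{1/4}$, in its Procrustes frame. By Lemma \ref{lem:warm}, the others have negligible mass. The frames of $T_i$ and $T$ differ by $O(1/N)$, so $Nv_i^\top D_iv_i=4+o(1)$. We show that all but $o(N)$ of the nodes with $Y_i\in E_0$ have two properties:
\begin{enumerate}[label=(\roman*)]
\item the points $z_i$ and $z_i\pm v_i$ lie in one box;
\item the second difference of $U_i(\cdot;\bc(z))$ at $z_i$, with step $v_i$, is $-4+o(1)$.
\end{enumerate}

Choose $\omega\to\infty$ with $\omega\le L$ and $\omega=o(\sqrt Nb)$. Since $N|\zeta_i|^2$ has bounded mean, only $o_P(N)$ nodes have $|\zeta_i|>\omega/\sqrt N$, and we discard them. If (i) fails for a remaining node, then $x_i$ is within $s'=C\omega/\sqrt N$ of a grid line. A component of $\bc(x_i+2s'\mathbf 1)-\bc(x_i-2s'\mathbf 1)$ is then at least $b$. By Lemma \ref{lem:round}(b), the fraction of such nodes is $O((s'+\kappa^{-3}\sigma\eps)/b)=o(1)$.

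For (ii), the terms containing $\bar y_{ij}$ contribute $O(\sqrt N\Lambda_i(\bc(z),s))+o(1)$. By Lemma \ref{lem:data}(d), the average of this over $i$ is $O(sL)+o(1)=o(1)$. The remaining part of $\ell_{ij}$ is $p(x_{ij})\eta-\log(1+\rme^\eta)$. At $w=z_i-c_j$, its first derivative in $\eta$ is $O(s)$, and its second is $-p(x_{ij})\{1-p(x_{ij})\}+O(s)$. Moreover,
\[
\eta(w\pm v_i)-\eta(w)=\pm g(w)\cdot v_i+O\Big(\frac{|v_i|^2}{|w|+|v_i|}\Big),\qquad g(w)=g(x_{ij})+O\Big(\frac{s}{|w|+s}\Big).
\]
Its second difference is therefore
\[
-v_i^\top K_{ij}v_i+O\Big(\frac{s}{N(|w|+N^{-1/2})}\Big)=-v_i^\top K_{ij}v_i+O\Big(\frac{sL}{N(|x_i-c_j|+\eps)}\Big),
\]
where we used $|z_i-x_i|\lesssim\eps$. Sum over $j$. By Lemma \ref{lem:data}(a), the average over $i$ of the total error is $O(sL)$. Markov's inequality proves (ii).

Suppose that (i) and (ii) hold. By \eqref{eq:truecond} and the inequality between arithmetic and geometric means,
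\[
\tpi(z_i+v_i\mid z_{-i})+\tpi(z_i-v_i\mid z_{-i})\ge2\rme^{-1-o(1)}\,\tpi(z_i\mid z_{-i}).
\]
Integrate over the event that $Y_i\in E_0$ and that (i) and (ii) hold, and average over $i$. With $p_k=N^{-1}\sum_i\tpi(Y_i\in E_k)$, this gives
\[
p_1+p_{-1}\ge2\rme^{-1}p_0-o_P(1).
\]
The standard Gaussian measure of $E_0$ exceeds $0.381$, and that of each of $E_{\pm1}$ is below $0.061$. By Theorem \ref{thm:chain} for $\pi$, and since $|T_iz_i-\hat z_i|\lesssim1/N$, each $p_k$ is within $\mathcal D(\tpi,\pi)+o_P(1)$ of its Gaussian value. Hence
\[
\mathcal D(\tpi,\pi)\ge\frac{0.381\,\rme^{-1}-0.061}{1+\rme^{-1}}-o_P(1),
\]
and the fraction exceeds $0.057$.
\end{proof}

\end{document}
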